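# Hiding the Server Model Does Not Lower the Cost of Privacy in Non-Convex Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), the server holds the labels and usually most of the model, and it never publishes its parameters. This suggests that the cost of label privacy should depend only on the small client model. We prove that for smooth non-convex losses this is false for every protocol that accesses the loss through values and gradients. Any protocol whose client parameters are differentially private can be converted into an algorithm that privately releases a whole model of nearly the server's size. The conversion keeps the numbers of samples and queries. For polynomially many queries it loses only polylogarithmic factors, and a client with logarithmically many parameters suffices. Consequently, with $n$ samples, $d_0$ server parameters and a large label set, the worst-case gradient norm is $\tilde\Omega(\min\{1,\sqrt{d_0}/(n\varepsilon)\})$. The same bound holds for binary labels when $d_0\le n\varepsilon$. Both non-convexity and the query limit are necessary: without either one, we obtain rates independent of $d_0$.

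## I. Introduction

VFL trains one model on data whose columns belong to different parties. Clients turn features into embeddings, and a server that owns the labels turns embeddings into predictions. The messages returned to the clients can reveal the labels [2].

Cascaded hybrid optimization [1] responds by treating the two sides differently. Clients receive only scalar losses and use zeroth-order updates, while the server takes exact gradient steps. The resulting convergence bound involves the client dimension $d$ but not the server dimension $d_0$. The security argument in [1] addresses particular attacks, and later work added differential privacy (DP) [3], [4].

This design rests on an appealing principle: parameters that are never released need no noise. Privately releasing a $D$-dimensional model requires order $\sqrt D$ samples [13], [14]. If the principle held, this cost could be avoided by leaving almost all of the model on the server. However, the hidden parameters depend on every label and influence every later reply. This raises the question: *can a protocol protect the labels from the client at a cost that does not grow with the server model?*

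For non-convex losses the answer is no. Our contributions are as follows.

- We reduce private training of a whole model to training in which only a logarithmic-size client block is private (Theorem IV.2). The reduction treats the protocol as a black box.
- We derive lower bounds that grow as $\sqrt{d_0}$ although the server model is never released (Theorem IV.4). With $d_0=n^2$ and a large label set, no private protocol with polynomially many queries reaches gradient norm below $1/\mathrm{polylog}(n)$.
- We show when hiding does help (Theorem IV.6). Convexity in the server block makes a noisy cascaded protocol private at a rate independent of $d_0$. Joint convexity gives the optimal rate in $d$ alone. Unlimited queries remove $d_0$ even without convexity.

**Scope of the Result:** The lower bounds allow full gradients, unlimited communication, arbitrary noise and a trusted party that sees all the data. They use only that the client eventually learns its own parameters.

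## II. Related Work

**Private VFL.** Wang et al. [3] obtain a DP guarantee from the randomness of zeroth-order estimates. DPZV [4] adds Gaussian noise to scalar replies and permits an ordinary gradient step on the server. Hybrid-order training has also been applied to split federated learning [5], and Auddy et al. [6] study minimax rates for private vertical linear regression. We use label DP as in [7].

**Hidden State.** Hiding intermediate iterates amplifies privacy for convex losses [10]. The closest negative results are those of Annamalai [8] and Cebere et al. [9], who show that this can fail for non-convex losses. In [8], the loss runs a statistical test and writes the outcome into the released iterate. We use that idea, which is also related to privacy backdoors [11] and kleptography [12]. The results of [8], [9] concern DP-SGD with its whole final model released. Ours concern every query-bounded algorithm, with almost all of the final model hidden.

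**Private Optimization.** For a released model in $\mathbb R^D$, Arora et al. [13] achieve gradient norm $\tilde O((\sqrt D/n\varepsilon)^{2/3})$ and prove a lower bound of order $\sqrt D/(n\varepsilon)$. Asi et al. [15] privately release a single parameter of a convex model. We know of no earlier lower bound that grows with the number of parameters that are never released.

**Hard Instances.** We draw on chain constructions [16], periodic objectives [17], hidden paths for fixed points [18] and random-walk arguments for local search [19]. Those works make a solution hard to find. Our stationary points are easy to find without privacy, but finding one leaks information.

## III. Method

### A. Problem Definition

The server holds labels $S=(y_1,\dots,y_n)\in\mathcal Y^n$ and parameters $w_0\in\mathbb R^{d_0}$. The client holds features $x_i$ and parameters $w\in\mathbb R^d$. Colluding clients count as one. As in [1], the objective is
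$$f_S(w_0,w)=\frac1n\sum_{i=1}^n f_i(w_0,w;y_i),\qquad f_i(w_0,w;y)=\mathcal L\big(F_0(w_0,F_1(w;x_i)),y\big).$$
Every family $(f_i)$ has this form, since the embedding may be $(w,i)$.

Let $\mathcal F(d_0,d)$ be the class of losses in which each $f_i(\cdot\,;y)$ is 1-Lipschitz, is 1-smooth (its gradient is 1-Lipschitz), and satisfies $f_i(0;y)-\inf f_i(\cdot\,;y)\le1$. Write $\mathcal F(D)$ for the same class with a single block in $\mathbb R^D$.

A *$Q$-query protocol* is a randomized algorithm that receives $S$ and outputs $(w_0,w)$. It accesses $f$ through at most $Q$ adaptive queries. A query names an index, a label and a point, and returns the value and the full gradient there.

An output $Z(S)$ is $(\varepsilon,\delta)$-DP if $\mathbb P(Z(S)\in E)\le e^\varepsilon\,\mathbb P(Z(S')\in E)+\delta$ for all events $E$ and all $S,S'$ that differ in one label. Norms are Euclidean unless marked, and $C,c$ denote universal constants.

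### B. Forcing Stationary Points to Evaluate a Steep Map

The first component is a well-conditioned function whose stationary points must evaluate an exponentially steep map.

**Lemma III.1.** *There is a universal $\Lambda\ge1$ with the following property. Let $T\ge1$ be an integer, $R_0\ge1$ and $2^T\ge DR_0$. There are $D'=O(DT^2)$ and a map $a:\mathbb R^{D'}\to\mathbb R^D$ such that every $2^T$-Lipschitz map $H$ from $\mathbb R^D$ to the unit ball of $\mathbb R^d$ has a function $G_H(u,v,w)$ on $\mathbb R^D\times\mathbb R^{D'}\times\mathbb R^d$ satisfying:*

1. *$G_H$ is $\Lambda T$-Lipschitz and $\Lambda T$-smooth, $G_H(0)-\inf G_H\le1$, and $\|\nabla_uG_H\|\le\Lambda$.*
2. *If $\|u\|\le R_0$ and $\|\nabla_{v,w}G_H\|\le1/(\Lambda T^2)$, then $\|a(v)-u\|\le1$ and $\|w-H(a(v))\|\le1/10$.*
3. *The value and gradient at $(u,v,w)$ depend on $H$ only through its restriction to the ball of radius $2^{-T}$ about $a(v)$.*

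### C. Hidden Rounding

We want $H$ to round its argument to a lattice point and return a random codeword for that point. Rounding is discontinuous, so we use a continuous substitute whose failures are hard to find.

Call $b\in\mathbb R^D$ *good* for a map $P$ if $P(b)$ has at most one non-integer coordinate and $\lfloor b_i\rfloor\le P(b)_i\le\lceil b_i\rceil$ for all $i$.

**Lemma III.2.** *Let $D,Q\ge2$ and $0<\gamma<1/2$. There is a random $\Lambda_0$-Lipschitz map $P:\mathbb R^D\to\mathbb R^D$, with $\log\Lambda_0=O(\log D\cdot\log(QD/\gamma))$, that has the following property. Suppose an algorithm adaptively names $Q+1$ points and, after each, sees $P$ on the ball of radius $1/\Lambda_0$ about it. Then all the named points are good with probability at least $1-\gamma/2$.*

Both lemmas are proved in Appendix A.

### D. Algorithm

Fix $D,Q\ge2$, $R\ge1$ and $\alpha,\gamma\in(0,1/2)$. Set
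$$T=\Big\lceil C\log D\cdot\log\frac{QDR}{\alpha\gamma}\Big\rceil,\quad s=2\Lambda^2T^3\alpha,\quad K=4D^2(Q+1),\quad N=\Big\lceil\frac{16K^4}{\gamma^2}\Big\rceil. \tag{1}$$
Assume $s\le1$ and put $R_0=R/s$. For large $C$ we have $2^T\ge\max\{4D\Lambda_0,DR_0\}$.

If $d\ge C\log(QD/\gamma)$, random sampling gives unit vectors $c_1,\dots,c_N\in\mathbb R^d$ with $|\langle c_i,c_j\rangle|\le1/10$ for $i\ne j$. Let $\mathrm{dec}(w)$ be the first index maximizing $\langle w,c_j\rangle$. Given a *table* $\pi:\mathbb Z^D\to[N]$, define
$$H(a)=\sum_{z\in\mathbb Z^D}\big(1-\|P(\sqrt D\,a)-z\|_1\big)_+\,c_{\pi(z)} .$$
Among three lattice points, two have coordinate sums of equal parity and so lie at $\ell_1$-distance at least 2. Hence at most two weights are nonzero, and they sum to at most 1. Thus $H$ maps into the unit ball and is $4D\Lambda_0$-Lipschitz.

Given a loss $\ell$ with $2\ell\in\mathcal F(D)$, let $w_0=(u,v)$, padded with unused coordinates, and define
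$$f_i(u,v,w;y)=\ell_i(u;y)+\frac{s^2}{2\Lambda T}\,G_H\Big(\frac us,\frac vs,\frac ws\Big). \tag{2}$$
By Lemma III.1(1), $f\in\mathcal F(d_0,d)$ for every $P$ and $\pi$. The added term does not depend on the data.

Consider a query at $(u,v,w)$, and put $b=\sqrt D\,a(v/s)$. By Lemma III.1(3), answering it requires one query to $\ell$ and the map $P$ within distance $1/\Lambda_0$ of $b$. It also requires only those entries $\pi(z)$ with $\|z-P(b)\|_1<3/2$, because $P$ moves by at most $1/4$ in $\ell_1$ on the relevant ball. We say that the query *reads* these entries. Their positions are pairwise within $\ell_1$-distance 2, so there are at most $4D^2$ of them.

**Algorithm 1: Releasing a whole model using a protocol $\mathcal A$**

1. Draw $P$, and a table $\pi$ with independent uniform entries.
2. Run $\mathcal A$ on $S$ with the loss (2), obtaining $(u,v,w)$.
3. Read the table entries for this output point too. At most $K$ entries have now been read.
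4. If exactly one position $z$ that was read has $\pi(z)=\mathrm{dec}(w)$, select it and output $\hat u=sz/\sqrt D$. Otherwise select $\bot$ and output $0$.

## IV. Convergence Analysis

### A. Theoretical Difficulty

Fingerprinting lower bounds examine a high-dimensional output, while the client sees only a few numbers. To connect the two, those numbers must carry the result of an arbitrary test on the hidden parameters.

There are three obstacles. Smoothness prevents a direct steep coupling. A chain of gentle couplings, added together as penalties, can have approximate stationary points at which the penalties balance and the computation is wrong. Finally, a protocol that could recognize the test could add noise to that test alone.

We use repeated doubling for the first obstacle and a periodic clock that checks one link at a time for the second. The random table deals with the third.

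### B. Assumptions

**Assumption IV.1.** $\mathcal A$ is a $Q$-query protocol such that, for every $f\in\mathcal F(d_0,d)$:

- **Client privacy:** the client block $w$ of its output is $(\varepsilon,\delta)$-DP.
- **Accuracy:** for every $S$, $\|\nabla f_S(w_0,w)\|\le\alpha$ with probability at least $0.95$.

No privacy is required of $w_0$. By Markov's inequality, a bound on the expected squared gradient norm, as in [1], gives accuracy in this sense.

### C. Theorems

**Theorem IV.2.** *There is a universal constant $C$ for which the following holds. Take the parameters (1), put $\beta=CT^3\alpha$, and suppose*
$$\beta\le1,\qquad d\ge C\log(QD/\gamma),\qquad d_0\ge CDT^2 .$$
*Under Assumption IV.1, for every $\ell$ with $2\ell\in\mathcal F(D)$, Algorithm 1 makes at most $Q$ queries to $\ell$, and:*

1. *Its entire output $\hat u\in\mathbb R^D$ is $(\varepsilon,\delta+(1+e^\varepsilon)\gamma)$-DP.*
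2. *With probability at least $0.95-\gamma$, $\|\nabla\ell_S(\hat u)\|\le\beta$. Here $R$ must bound either the norm of the outputs of $\mathcal A$ or the norm of every $u$ with $\|\nabla\ell_S(u)\|\le\beta$.*

**Remark IV.3.** A fully private algorithm is also client-private. So when $Q,d_0,R,1/\alpha,1/\delta$ are polynomial in $n$ and $C\log n\le d\le d_0$, the two problems are equivalent up to polylogarithmic factors. Any lower bound for query-efficient private training transfers to the hidden server. The same proof applies to population gradients.

**Theorem IV.4.** *Let $\varepsilon\le1$, $n\varepsilon\ge C$, $\delta\le1/(500n)$ and $\lambda=\log(nQ)$. Suppose $d\ge C\lambda$ and $d_0\ge C\lambda^4$. Under Assumption IV.1,*
$$\alpha\ \ge\ \frac1{C\lambda^8}\min\Big\{\frac{\sqrt{d_0}}{n\varepsilon},\ \alpha_{\max}\Big\},\qquad 
\alpha_{\max}=\begin{cases}1&\text{if }|\mathcal Y|\ge CnQ,\\ (n\varepsilon)^{-1/2}&\text{if }|\mathcal Y|\ge2.\end{cases}$$

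**Remark IV.5.** The first case needs labels of only $O(\log(nQ))$ bits, such as regression targets or short texts. There, a guarantee independent of $d_0$ forces $nQ\ge\exp(c\min\{d,\alpha^{-1/8}\})$. So no DP modification of cascaded training can keep a polynomial rate that is free of $d_0$. By the upper bound in [13], the factor $\sqrt{d_0}$ in the sample size is tight up to logarithms when $d\le d_0$.

**Theorem IV.6.** *Let $\varepsilon\le1$, $\delta\le1/2$ and $\vartheta=\sqrt{d\log(1/\delta)}/(n\varepsilon)\le1$. The following hold for every $d_0$ and $\mathcal Y$.*

1. *If $f\in\mathcal F(d_0,d)$ is convex in $w_0$, a cascaded protocol with noisy scalar replies and a noiseless server attains $\alpha=O(\vartheta^{1/4})$. It makes $O(nd\vartheta^{-1/2})$ queries, and the client's whole view is $(\varepsilon,\delta)$-DP.*
2. *If each $f_i$ is jointly convex and 1-Lipschitz on a product of unit balls, an $(\varepsilon,\delta)$-client-private mechanism has expected excess empirical risk at most $12\vartheta$.*
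3. *With no bound on $Q$, an $(\varepsilon,0)$-client-private protocol attains $\alpha=O((d\log n/(n\varepsilon))^{1/3})$ on all of $\mathcal F(d_0,d)$.*

**Remark IV.7.** Part 2 matches, up to $\sqrt{\log(1/\delta)}$, the lower bound of [14] for a model with no server block. Part 3 shows that the barrier in Theorem IV.4 is computational.

Theorem IV.2(1) is proved in the next section. The remaining proofs are in Appendices B and C.

## V. Security Analysis

### A. Threat Model

The client is honest but curious. It may know how the model was built, and it observes only its final parameters. A protocol that protects the whole transcript also protects against this adversary.

### B. Theorem

**Theorem V.1.** *If $\mathcal A$ is $(\varepsilon,\delta)$-client-private, the element of $\mathbb Z^D\cup\{\bot\}$ selected by Algorithm 1 is $(\varepsilon,\delta+(1+e^\varepsilon)\gamma)$-DP.*

*Proof.* Fix $E\subseteq\mathbb Z^D$, and let $p(S)$ be the probability that the selected element lies in $E$.

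**Plant the test in the table.** Put $N_1=\lceil\sqrt N\rceil$. Draw $j_1,\dots,j_{N_1}$ independently and uniformly from $[N]$, and let $J$ be their set. For each $z\in E$, draw an independent uniform $I(z)\in[N_1]$ and set $\pi'(z)=j_{I(z)}$. For $z\notin E$, let $\pi'(z)$ be independent and uniform on $[N]$.

Let $q(S)$ be the probability that $\mathrm{dec}(w)\in J$ when $\mathcal A$ runs with the table $\pi'$. For fixed $(P,\pi',J)$, the loss belongs to $\mathcal F(d_0,d)$ and $\{\mathrm{dec}(w)\in J\}$ is a fixed event about $w$. Averaging the privacy guarantee gives, for neighboring $S,S'$,
$$q(S)\le e^\varepsilon q(S')+\delta,\qquad 1-q(S)\le e^\varepsilon(1-q(S'))+\delta. \tag{3}$$

**The protocol cannot notice the test.** Couple the runs with $\pi$ and $\pi'$, using the same $P$ and the same coins, and exposing entries when they are first read. When $z\in E$ is first read, draw $I(z)$. If this index is new, set $j_{I(z)}=\pi(z)$. For $z\notin E$, set $\pi'(z)=\pi(z)$. After the run, draw the unexposed $j_i$. There are three bad events:

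- An index $I(z)$ repeats. This has probability at most $K^2/N_1$.
- Two entries of $\pi$ that were read are equal. This has probability at most $K^2/N$.
- An unexposed $j_i$ equals $\mathrm{dec}(w)$. This has probability at most $N_1/N$.

Their total probability is at most $4K^2/\sqrt N\le\gamma$. Outside them the two runs coincide, and $\mathrm{dec}(w)\in J$ exactly when $\mathrm{dec}(w)=\pi(z)$ for some $z\in E$ that was read. That is exactly when Algorithm 1 selects an element of $E$.

Hence $|p(S)-q(S)|\le\gamma$ for every $S$. The first inequality in (3) proves the claim for events that exclude $\bot$. The second proves it for their complements. ∎

## VI. Limitations and Discussions

Our lower bounds are worst-case statements in the first-order oracle model. The hard losses are constructed for the proof, and we do not claim that standard architectures behave like them. The bounds do not cover protocols that inspect a description of the loss, or that keep the client's parameters secret from the client.

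The strongest bound uses more labels than queries. For few classes some restriction is expected, since randomized response on the labels has a dimension-free cost [7]. We have not optimized the logarithmic factors or the exponents in parts 1 and 3 of Theorem IV.6. The mechanisms in parts 2 and 3 protect the final client parameters and need a trusted or secure evaluation of the loss.

## VII. Conclusions

For smooth non-convex losses and polynomially many queries, protecting a logarithmic-size client block is as hard as protecting a model of nearly the server's size. A DP guarantee whose cost is independent of the server model must therefore use additional structure. Convexity in the server's parameters is one structure that suffices.

## Appendix A. Lemmas

### A. Enforce a chain of maps with a periodic clock

**Lemma A.1.** *Let $0<\eta\le1$. For $t=1,\dots,k$, let $\Phi_t$ be an $L$-Lipschitz map from a Euclidean space $\mathcal V_{t-1}$ to the unit ball of a Euclidean space $\mathcal V_t$. There are a constant $\Lambda'=\Lambda'(L,\eta)$ and a function $G(\theta,v_0,\dots,v_k)$, with $\theta\in\mathbb R$ and $v_t\in\mathcal V_t$, such that:*

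1. *$G$ is $\Lambda'k$-Lipschitz and $\Lambda'k$-smooth, $G(0)-\inf G\le1$, and $\|\nabla_{v_0}G\|\le\Lambda'$.*
2. *If $\|\nabla_{\theta,v_1,\dots,v_k}G\|\le1/(\Lambda'k^2)$, then $\|v_t-\Phi_t(v_{t-1})\|\le\eta$ for all $t$.*
3. *The value and gradient of $G$ depend on $\Phi_k$ only within distance $\eta$ of $v_{k-1}$.*

*Proof.* **Smooth the residuals.** Put $e_t(v_{t-1},v_t)=\|v_t-\Phi_t(v_{t-1})\|$, $L_1=L+1$ and $\mu=\eta/(100L_1^2)$. Define
$$r_t(x)=\sup_\zeta\inf_\xi\Big[e_t(x+\zeta+\xi)+\frac{\|\xi\|^2}{4\mu}-\frac{\|\zeta\|^2}{2\mu}\Big].$$
This regularization of any continuous function bounded below is $(1/\mu)$-smooth [20], [21]. Since $e_t$ is $L_1$-Lipschitz, so is $r_t$, and $e_t-\eta/100\le r_t\le e_t$. The extrema may be restricted to $\|\xi\|\le4\mu L_1$ and $\|\zeta\|\le2\mu L_1$. Thus $r_t(x)$ depends on $e_t$ only within distance $6\mu L_1$ of $x$, and for every $h$,
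$$r_t(x+h)-r_t(x)\ge\min_{\|\xi\|\le6\mu L_1}\big[e_t(x+\xi+h)-e_t(x+\xi)\big].$$

Suppose $e_t\ge\eta/2$, and let $\nu$ be the unit vector along $v_t-\Phi_t(v_{t-1})$. The shifts $\xi$ change this residual by at most $0.06\eta$. So the direction of the shifted residual has inner product at least $1/2$ with $\nu$. Convexity of the norm and the last display give
$$\langle\nabla_{v_t}r_t,\nu\rangle\ge\tfrac12. \tag{4}$$

**Define $G$.** We use three auxiliary functions.

- Let $\varphi(r)=(r-\eta/2)_+^2$ for $r\le5$. Let $\varphi'$ decrease linearly to 0 on $[5,6]$ and vanish afterwards. Put $E_t=\varphi(r_t)$.
- Let $\Gamma(0)=0$ and $\nabla\Gamma(v)=\min\{(\|v\|-1)_+,1\}\,v/\|v\|$.
- Let $\psi(x)=\sin^2(\pi x/2)$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. Then $0\le\psi'\le\pi\sqrt\psi$.

Put $\kappa=\eta^2/(9(k+1))$. For $0\le\theta\le k+1$, set
$$G=-\kappa\theta+\kappa(k+1)\psi(\theta-k)+\sum_{t=1}^k\big[\psi(\theta-t+1)-\psi(\theta-k)\big]E_t+\sum_{t=1}^k\Gamma(v_t).$$
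The values and gradients agree at $\theta=0$ and $\theta=k+1$, so we extend $G$ periodically in $\theta$. Each $E_t$ is bounded, Lipschitz and smooth, with constants depending only on $L$ and $\eta$. Also $G(0)=0$ and $G\ge-1$. This gives (1), and (3) follows from the locality of $r_k$.

Now suppose the gradient in (2) has norm at most $\sigma_0=(\kappa/73)^2$.

**The clock cannot stop in $[t-1,t]$ for $t\le k$.** Write $\psi,\psi'$ for the values at $\theta-t+1$. Here $\partial_\theta G=-\kappa+\psi'E_t$, so $\psi'E_t\ge\kappa/2$. In particular $e_t>\eta/2$. The coefficient of $E_{t+1}$ is zero, so (4) gives
$$\sigma_0\ge\langle\nabla_{v_t}G,\nu\rangle\ge\tfrac12\psi\,\varphi'(r_t)+\langle\nabla\Gamma(v_t),\nu\rangle .$$
Both terms are nonnegative, since $\|\Phi_t\|\le1$. If $e_t>5$, then $\|v_t\|>4$ and the second term is at least $3/5$, which is impossible. Otherwise $E_t\le25$ and $\varphi'(r_t)=2\sqrt{E_t}$, so $\psi\sqrt{E_t}\le\sigma_0$. Then
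$$\psi'E_t\le\pi\big(\psi\sqrt{E_t}\big)^{1/2}E_t^{3/4}\le36\sqrt{\sigma_0}<\kappa/2,$$
a contradiction.

**Stopping in $[k,k+1]$ certifies every link.** Here
$$\partial_\theta G=-\kappa+\psi'(\theta-k)\Big[\kappa(k+1)-\sum_tE_t\Big].$$
Since $|\partial_\theta G|<\kappa$, we get $\sum_tE_t<\eta^2/9$. Hence $r_t<5\eta/6$ and $e_t<\eta$ for all $t$. ∎

### B. Store a large vector in the unit ball

**Lemma A.2.** *There is a universal $c_*\in(0,1]$ with the following property. For $R_1\ge2$ there is a 1-Lipschitz map $\Psi$ from $\mathbb R^D$ to the unit ball of $\mathbb R^m$, with $m=O(D\log(DR_1))$, such that*
$$\|\Psi(a)-\Psi(b)\|\ge c_*\min\{\|a-b\|,1\}\qquad\text{for }\|a\|,\|b\|\le R_1.$$

*Proof.* We use random Fourier features [22]. Take $p=\lceil CD\log(DR_1)\rceil$ independent standard Gaussian vectors $\zeta_j$, and set
$$\Psi(a)=\frac1{2\sqrt p}\big(\cos\langle\zeta_j,a\rangle,\ \sin\langle\zeta_j,a\rangle\big)_{j\le p}.$$
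The distance $\|\Psi(a+h)-\Psi(a)\|$ equals $\Delta(h)=\big(p^{-1}\sum_j\sin^2(\langle\zeta_j,h\rangle/2)\big)^{1/2}$.

With probability at least $3/4$, the matrix with rows $\zeta_j$ has singular values in $[\sqrt p/2,2\sqrt p]$. Then $\Psi$ and $\Delta$ are 1-Lipschitz. If $\|h\|\le p^{-1/2}$, every $|\langle\zeta_j,h\rangle|$ is at most 2, so $\Delta(h)\ge\|h\|/(2\pi)$.

For fixed $h$, we have $|\sin(\langle\zeta_j,h\rangle/2)|\ge c_1\min\{\|h\|,1\}$ with probability at least $1/2$, for a universal $c_1\le1$. By Hoeffding's inequality, $\Delta(h)\ge\frac{c_1}2\min\{\|h\|,1\}$ except with probability $e^{-p/8}$. Take a union bound over a $c_1/(8\sqrt p)$-net of the ball of radius $2R_1$. The net has at most $(C'R_1\sqrt p)^D$ points, with $C'$ universal. Lipschitz continuity then gives $\Delta(h)\ge\frac{c_1}4\min\{\|h\|,1\}$ for $p^{-1/2}\le\|h\|\le2R_1$. ∎

Let $M$ be the image under $\Psi$ of the ball of radius $R_1$. Put $\rho=c_*/15$ and $U=\{x:\mathrm{dist}(x,M)<\rho\}$.

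**Lemma A.3.** *The inverse of $\Psi$ on $M$ extends to a map $g:U\to\mathbb R^D$ such that $\|g(x)-g(x')\|\le(2/c_*)\|x-x'\|$ whenever $\|x-x'\|\le6\rho$.*

*Proof.* On $M$, the inverse is $(1/c_*)$-Lipschitz for pairs at distance less than $c_*$. By Zorn's lemma, take a maximal extension with the stated property, defined on $V\subseteq U$.

Let $x,x'\in V$ be at distance $t\in(6\rho,12\rho]$. Choose points of $M$ within $\rho$ of each. They are at most $14\rho<c_*$ apart, so
$$\|g(x)-g(x')\|\le\frac{4\rho}{c_*}+\frac{t+2\rho}{c_*}\le\frac{2t}{c_*}.$$
Thus $g$ is $(2/c_*)$-Lipschitz on the intersection of $V$ with any closed ball of radius $6\rho$. Kirszbraun's theorem states that Lipschitz maps between subsets of Hilbert spaces extend with the same constant. It lets us add any point of $U\setminus V$, so $V=U$. ∎

### C. Proof of Lemma III.1

Take $R_1=2^T(R_0+1)$, so that $m=O(DT)$. Let $\chi(x)=\min\{1,(2-2\,\mathrm{dist}(x,M)/\rho)_+\}$. For a 2-Lipschitz map $\Theta$ from $\mathbb R^D$ to a unit ball, define $\Theta^\sharp=\chi\cdot(\Theta\circ g)$ on $U$ and $\Theta^\sharp=0$ elsewhere.

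The map $\Theta^\sharp$ is $L$-Lipschitz with the universal constant $L=2/\rho+4/c_*$. For pairs in $U$ within distance $6\rho$, this follows from Lemma A.3. If one point lies outside $U$, it follows from the Lipschitz bound on $\chi$. For more distant pairs, it follows from $\|\Theta^\sharp\|\le1$.

Apply Lemma A.1 with $k=T+2$, $\eta=\rho/2$ and
$$\Phi_1=\Psi,\qquad \Phi_2=\dots=\Phi_{T+1}=\big(\Psi(2\,\cdot)\big)^\sharp,\qquad \Phi_{T+2}=\big(H(2^{-T}\cdot)\big)^\sharp .$$
Put $u=v_0$, $v=(\theta,v_1,\dots,v_{T+1})$ and $w=v_{T+2}$. Let $q$ be the lexicographically first nearest point of $M$ to $v_{T+1}$, and set $a(v)=2^{-T}g(q)$. Property (1) is immediate.

For (2), put $b_1=u$. Suppose $t\le T$, $\|b_t\|\le R_1$ and $\|v_t-\Psi(b_t)\|\le\eta$. Then $\chi(v_t)=1$ and $\|g(v_t)-b_t\|\le1/15$. With $b_{t+1}=2g(v_t)$, Lemma A.1 gives $\|v_{t+1}-\Psi(b_{t+1})\|\le\eta$. Summing the errors gives $\|2^{-t}b_{t+1}-u\|\le2/15$. So $\|b_{t+1}\|\le R_1$ and the induction continues.

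At the end, $\|g(q)-b_{T+1}\|\le2/15$, so $\|a(v)-u\|\le1$. Also $\|g(v_{T+1})-g(q)\|\le1/15$, and so
$$\|w-H(a(v))\|\le\eta+1/15\le1/10.$$

For (3), any $x\in U$ within $\eta$ of $v_{T+1}$ is within $2\rho$ of $q$. Hence $\|2^{-T}g(x)-a(v)\|\le2^{-T}$. Outside $U$, the map $\Phi_{T+2}$ does not depend on $H$. ∎

### D. Proof of Lemma III.2

**Map a square to its boundary, except near a hidden point.** Put $K'=2D^2(Q+1)$, $X_0=\lceil(CK'/\gamma)^2\rceil$, $X=(K'+1)X_0$ and $W=X+2$. Let $\omega$ be a linearly interpolated simple random walk on $[0,X]$, equal to 0 on $(-\infty,0]$ and constant after $X$. For $(x,y)\in\mathbb R^2$, define
$$t=y-\omega(x),\qquad x'=x-X\min\{1,\ (2-|t|)_+,\ (x+2)_+,\ (X+2-x)_+\},$$
$$h(x,y)=\big(x',\ t+\omega(x')\big),\qquad \sigma=\frac{W\,h}{\max\{\|h\|_\infty,1/2\}} .$$
The map $\sigma$ takes values in $[-W,W]^2$, fixes the boundary of that square, and is $O(X^2)$-Lipschitz. Moreover, $h(x,y)=(x,y)$ when $|t|\ge2$, and $h(x,y)$ depends only on $\omega$ restricted to $(-\infty,x]$.

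Call a point *singular* if $\|h\|_\infty<1/2$. Every other point is mapped to the boundary. At a singular point, $|x'|<1/2$, so $|t|<1$ and $-1/2<x<X+1/2$. The minimum in the definition of $x'$ therefore equals 1, which gives $x>X-1/2$.

**Singular points are hard to find.** A *window query* at $(x,y)$ reveals $\sigma$ on $(x,y)+[-1,1]^2$. Consider $K'$ adaptive window queries at points $(x_j,y_j)$. Call query $j$ *far* if $x_j>(j+1)X_0-1$. Call it *lucky* if it is far and $|y_j-\omega(x_j)|\le4$.

In a modified run, answer far queries as if $h$ were the identity, and answer the others truthfully. Then query $j$ is determined by the algorithm's coins and the walk up to time $jX_0$. If it is far, $\omega(x_j)$ involves at least $X_0-1$ further independent steps. So it is lucky with probability $O(X_0^{-1/2})$.

With probability at least $1-\gamma/2$, no query is lucky. In that case $|t|\ge2$ throughout every far window, so the modified run equals the true run. A singular query point would be lucky, so there is none.

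**Merge coordinates.** Rescale $\sigma$ to the unit square, and extend $\tau=\sigma-\mathrm{id}$ from that square periodically to $\mathbb R^2$. Then $\tau=(\tau_1,\tau_2)$ is $O(X^2)$-Lipschitz and vanishes when either argument is an integer. To *merge* vectors $p$ and $q$, output the coordinates
$$p_i+\sum_l\tau_1(p_i,q_l),\qquad q_l+\sum_i\tau_2(p_i,q_l).$$
Suppose $p$ and $q$ each have at most one non-integer coordinate. Only that pair can change, and it stays in its closed unit square. Unless the pair is singular, at least one of its members becomes an integer. This is a continuous analogue of pipage rounding [23].

Define $P(b)$ by merging the coordinates of $b$ along a balanced binary tree. This takes at most $D^2/2$ evaluations of $\tau$, and $b$ is good if none of them is singular. Each merge is $CDX^2$-Lipschitz in $\ell_\infty$. Put
$$\Lambda_0=2W\sqrt D\,(CDX^2)^{\lceil\log_2D\rceil}.$$
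Then $P$ is $\Lambda_0$-Lipschitz. On the ball of radius $1/\Lambda_0$ about $b$, each argument of $\tau$ moves by at most $1/(2W)$. It therefore stays within four windows, one for each unit square that it can meet, each centered at its value for $b$. So the $Q+1$ balls can be simulated with $K'$ window queries, and the preceding step applies. ∎

## Appendix B. Proofs of the Lower Bounds

### A. Proof of Theorem IV.2

For large $C$ we have $2s\le\beta\le1$ and $D+D'\le d_0$, so Algorithm 1 is well defined. Part 1 follows from Theorem V.1.

With probability at least $0.95-\gamma$, three events occur together:

- $\mathcal A$ is accurate.
- The point $b=\sqrt D\,a(v/s)$ for its output is good. This uses Lemma III.2, with the table counted among the algorithm's coins.
- All table entries that were read are distinct. This fails with probability at most $K^2/N\le\gamma/2$.

Assume these events. By (2),
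$$\|\nabla_{v,w}G_H\|\le\frac{2\Lambda T\alpha}{s}=\frac1{\Lambda T^2},\qquad \|\nabla\ell_S(u)\|\le\alpha+\frac s{2T}\le s .$$
Either hypothesis on $R$ gives $\|u/s\|\le R_0$. With $a=a(v/s)$, Lemma III.1 gives $\|sa-u\|\le s$ and $\|w/s-H(a)\|\le1/10$.

Since $b$ is good, $P(b)$ lies on a segment between equal or adjacent lattice points $z,z'$. Both are within $\ell_\infty$-distance 1 of $b$, and both were read. The vector $H(a)$ is a convex combination of $c_{\pi(z)}$ and $c_{\pi(z')}$. The codeword with the larger weight has inner product at least $\frac12-\frac1{20}-\frac1{10}=0.35$ with $w/s$. Every codeword other than these two has inner product at most $0.2$.

So Algorithm 1 selects $z$ or $z'$, and $\|\hat u-sa\|\le s$. Thus $\|\hat u-u\|\le2s$. Since $\ell_S$ is $\frac12$-smooth, $\|\nabla\ell_S(\hat u)\|\le2s\le\beta$. ∎

### B. Bound the error of private mean estimation

The next lemma is standard [14], [24]. We include a proof of the form that we need.

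**Lemma B.1.** *Let $n\ge100$, $\varepsilon\le1$ and $\delta'\le1/(240n)$. Suppose an $(\varepsilon,\delta')$-DP algorithm estimates the mean of $n$ vectors in the unit ball of $\mathbb R^D$ to error $\beta'$, with probability at least $0.94$.*

1. *If $D\ge C$, then $\beta'\ge c\min\{1,\sqrt D/(n\varepsilon)\}$.*
2. *If $D\le n\varepsilon$, then $\beta'\ge c\sqrt D/(n\varepsilon)$, even when the vectors are suitable fixed vectors multiplied by private signs.*

*Proof.* (1) Assume $\beta'\le1/20$, and put $k=\max\{100,\lceil20\beta'n\rceil\}\le n$. Draw $p$ uniformly from $[-1,1]^D$. Given $p$, draw $\xi_1,\dots,\xi_k\in\{\pm1\}^D$ with independent coordinates and mean $p$. Run the algorithm on the vectors $\xi_i/\sqrt D$, padded with zeros. Let $\hat p$ be its output multiplied by $n\sqrt D/k$ and clipped to $[-1,1]^D$. Then
$$\mathbb E\|\hat p-p\|^2\le D\big(\tfrac2{400}+\tfrac2k+0.24\big)\le0.265D.$$

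Put $Z_i=\langle\hat p-p,\xi_i-p\rangle$. Differentiating the likelihood gives
$$\mathbb E\Big[\sum_iZ_i\,\Big|\,p\Big]=\sum_j(1-p_j^2)\,\partial_j\mathbb E[\hat p_j\mid p].$$
Integration by parts yields
$$\mathbb E\sum_iZ_i=2\,\mathbb E\langle p,\hat p\rangle\ge D/3-\mathbb E\|\hat p-p\|^2\ge D/15 .$$

If the algorithm receives a fresh copy of $\xi_i$ instead, $Z_i$ has mean 0 and second moment at most $4D$. In both cases $|Z_i|\le4D$. Integrating the DP inequality over both tails gives $\mathbb EZ_i\le4\varepsilon\sqrt D+8D\delta'$. Hence $k\ge\sqrt D/(120\varepsilon)$. For large $D$ this forces $k>100$, so $k\le21\beta'n$, which proves the claim.

(2) Put $k=\lfloor1/\varepsilon\rfloor$. For each $j\le D$, use $k$ copies of the $j$-th basis vector with a common uniformly random sign. Let the other vectors be zero. By group privacy, the sign of each estimated coordinate is wrong with probability at least $(1-ek\delta')/(1+e)\ge1/4$. By accuracy, the expected fraction of wrong signs is at most $0.06+(\beta'n/k)^2/D$. ∎

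### C. Proof of Theorem IV.4

Let $\mathrm{Hub}$ be the Huber function, whose gradient is the projection onto the unit ball. For vectors $z_i(y)$ in that ball, put
$$\ell_i(u;y)=\tfrac14\mathrm{Hub}(u)-\tfrac18\langle u,z_i(y)\rangle .$$
Then $2\ell\in\mathcal F(D)$. If $\|\nabla\ell_S(u)\|\le\beta<1/8$, then $\|u\|<1$ and $2u$ is within $8\beta$ of $\frac1n\sum_iz_i(y_i)$.

We apply Theorem IV.2 with $R=1$, $\gamma=10^{-4}/n$ and accuracy $\alpha'=\max\{\alpha,e^{-2\lambda}\}$. For $D\le n^2$ we have $T\le C_1\lambda^2$, with $C_1$ universal. Let $D$ be the minimum of $\lfloor c\,d_0/\lambda^4\rfloor$ and a cap. The cap is $n^2$ in the first case of the theorem and $\lfloor n\varepsilon\rfloor$ in the second. The dimension requirements then hold, and $\beta=O(\lambda^6\alpha')$. If $\beta\ge1/8$, then $\alpha'\ge c\lambda^{-6}$ and (5) below holds. So assume $\beta<1/8$.

**Binary labels.** Let two labels represent the signs in Lemma B.1(2), and set $z_i(y)=0$ for any other label. Algorithm 1 gives the estimator required by that lemma, with $\beta'=8\beta$.

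**Large label sets.** We may restrict to a finite label set of size at least $n+Q/\gamma$. Given private vectors $z_1,\dots,z_n$, draw distinct random labels $y_1,\dots,y_n$. Use the dictionary $z(y_i)=z_i$, with $z(y)=0$ elsewhere, as $z_i(\cdot)$ for every index $i$. Run Algorithm 1 on $(y_1,\dots,y_n)$.

To check privacy, suppose $z_1$ is replaced by $z_1'$. Draw one more distinct label $y_0$, and add $z(y_0)=z_1'$ to the dictionary. With this common dictionary, the label sequences beginning with $y_1$ and with $y_0$ are neighbors. Each of the two runs agrees with the corresponding run of the estimator unless it queries the label that is absent from its sequence. This has probability at most $Q/(|\mathcal Y|-n)\le\gamma$. The estimator is therefore $(\varepsilon,\delta')$-DP with
$$\delta'=\delta+2(1+e^\varepsilon)\gamma\le1/(240n),$$
and Lemma B.1(1) applies.

In both cases,
$$\alpha'\ge c\lambda^{-6}\min\{1,\sqrt D/(n\varepsilon)\}. \tag{5}$$
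For $n\ge C$ the right side exceeds $e^{-2\lambda}$, so $\alpha'=\alpha$. Substituting $D$ completes the proof. ∎

## Appendix C. Proof of Theorem IV.6

### A. Convexity in the server block

Start at 0. Put $T_0=\lceil\vartheta^{-1/2}\rceil$, $\mu=1/(n\sqrt d)$ and $\sigma=CT_0^{3/2}\sqrt{\log(1/\delta)}/(n\varepsilon)$. In round $t<T_0$, the client sends its embeddings at $w^t$ and at $w^t+\mu e_j$ for each basis vector $e_j$. The server returns the scalars
$$g^t_j=\frac{f_S(w_0^t,w^t+\mu e_j)-f_S(w_0^t,w^t)}{\mu}+\mathcal N(0,\sigma^2).$$
The updates are $w^{t+1}=w^t-g^t$ and $w_0^{t+1}=w_0^t-\nabla_{w_0}f_S(w_0^t,w^t)$. The output is a uniformly chosen iterate with $t<T_0$.

Fix the earlier replies, and hence the client iterates. A unit gradient step on a convex 1-smooth function is nonexpansive [25]. So the server iterates on neighboring datasets differ by at most $2t/n$. The mean of $g^t$ is within $1/(2n)$ of $\nabla_wf_S$. Its sensitivity is therefore at most $(2t+3)/n\le3T_0/n$. Adaptive composition of $T_0$ Gaussian mechanisms with sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP when $\sigma\ge C\Delta\sqrt{T_0\log(1/\delta)}/\varepsilon$ [26]. This proves privacy.

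Smoothness bounds the expected squared gradient norm of the output by
$$\frac2{T_0}+d\sigma^2+\frac1{4n^2}=O(\vartheta^{1/2}).$$
Markov's inequality gives the claim. ∎

### B. Joint convexity

We apply the regularized exponential mechanism of [27] after minimizing out the server block. Put
$$\varrho=\frac{\varepsilon^2}{8\log(1/\delta)},\qquad \mu=\frac{2\sqrt{d/\varrho}}{n},\qquad b=\frac2n,\qquad B=\frac{\varrho\mu}{b^2},$$
$$g_S(w)=\min_{\|w_0\|\le1}\Big[f_S(w_0,w)+\frac\mu2\|(w_0,w)\|^2\Big].$$
Let $z_S(w)$ be the minimizing pair. Sample $w$ from the density proportional to $e^{-Bg_S}$ on the unit ball, and output $z_S(w)$.

For a convex function $g$ on a convex body in $\mathbb R^d$, sampling from $e^{-Bg}$ has expected suboptimality at most $d/B$ (see [27]). So the expected excess risk is at most $d/B+\mu=2\mu\le12\vartheta$.

For a neighbor $S'$, put $\psi=g_{S'}-g_S$ and $\Delta=f_{S'}-f_S$. The function $\Delta$ is $b$-Lipschitz. Minimality and strong convexity give
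$$\Delta(z_{S'}(w))\le\psi(w)\le\Delta(z_S(w)),\qquad \|z_S(w)-z_{S'}(w)\|\le b/\mu .$$
With $r=\|z_S(w)-z_S(w')\|$, it follows that $\psi(w)-\psi(w')\le br+b^2/\mu$. Strong convexity also gives
$$g_S\Big(\frac{w+w'}2\Big)\le\frac{g_S(w)+g_S(w')}2-\frac{\mu r^2}8 .$$

The Prékopa–Leindler inequality states that if $h(\frac{w+w'}2)^2\ge h_+(w)h_-(w')$ for all $w,w'$, then $(\int h)^2\ge\int h_+\int h_-$. Following [28], apply it to $h_\pm=e^{\pm qB\psi-Bg_S}$, with $h$ a multiple of $e^{-Bg_S}$. Maximizing over $r$ gives, for $q\ge1$ and with expectations under $S$,
$$\mathbb Ee^{qB\psi}\ \mathbb Ee^{-qB\psi}\le e^{(q^2+q)\varrho}\le e^{2q^2\varrho}.$$
The log density ratio is $Y=B\psi+\log\mathbb Ee^{-B\psi}$. By Jensen's inequality, $\mathbb Ee^{qY}\le e^{2q^2\varrho}$. Taking $q=\varepsilon/(4\varrho)\ge1$ gives $\mathbb P(Y>\varepsilon)\le\delta$, which proves privacy. ∎

### C. Unlimited queries

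Put $r=(n\varepsilon/(d\log n))^{1/3}$. We may assume $r\ge2$, since otherwise the claim is trivial. The function $\tilde f=f_S-f_S(0)+\|\cdot\|^2/r^2$ is 2-smooth and has a global minimizer of norm at most $r$.

Take $(1/n)$-nets of the radius-$r$ balls in both blocks. Score each client net point by the minimum of $\tilde f$ over the server net. This score has sensitivity at most $3r/n$, and there are at most $(3rn)^d$ candidates.

The exponential mechanism [29] selects $w$ with $(\varepsilon,0)$-DP. With probability at least $0.95$, this $w$ and its best server net point have excess value
$$O\Big(\frac{rd\log n}{n\varepsilon}+\frac1n\Big)=O(r^{-2}).$$
Smoothness gives $\|\nabla\tilde f\|=O(1/r)$ at that pair. The regularizer contributes a further $O(1/r)$, so $\|\nabla f_S\|=O(1/r)$. ∎
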